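# The Worst-Case Rate Loss of Successive Refinement for Individual Sequences under Hamming and Graph Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much rate an individual sequence can lose when it is compressed by successive refinement, rather than by a separate optimal code for each distortion level. The alphabet is finite, the distortion is the same additive metric at all stages, and the encoder is an arbitrary vector quantizer followed by finite-state lossless machines. For the Hamming distance, the loss is bounded independently of the alphabet size $\alpha$. It is at most one bit per letter for two or three stages, and at most $3/2$ bits for any finite number of stages. For two and three stages, one bit is the exact worst case as $\alpha\to\infty$, and the corresponding worst case over ultrametrics with $m$ nonzero distances is $\log(m+1)$. We also determine, for any fixed number $r\ge2$ of stages, the order of the worst-case loss over the metrics supported by any minor-closed class of graphs that contains an edge. It is $\Theta(1)$ if the class excludes a forest, $\Theta(\log\log\alpha)$ if it contains all forests but not all graphs, and $\Theta(\log\alpha)$ otherwise.

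## 1. Introduction

A successive-refinement code describes a source in layers, so that each initial group of layers yields a reconstruction. The basic question about such a code is whether it can be as good, at every stage, as a code designed for that stage alone. For memoryless sources, this question was studied by Koshelev [1] and by Equitz and Cover [2], and the rate region was found by Rimoldi [3]. In particular, every finite-alphabet memoryless source is successively refinable under the Hamming distance [2]. Effros [4] gave multi-letter regions for stationary sources.

When exact refinability fails, one would like to know by how much. Lastras and Berger [5] showed that under squared error the loss never exceeds half a bit per letter, and Feng and Effros [6] improved several of their bounds. These arguments use additive-noise test channels, as in Zamir's work on the Wyner–Ziv problem [7]. For the Hamming distance on $\alpha$ letters, the additive-noise bound is of order $\log\alpha$, which is the order of the uncompressed rate. To our knowledge, no bound independent of $\alpha$ was known for sources with memory.

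Merhav [8] formulated successive refinement for individual sequences, following Ziv and Lempel [9] and Yang and Kieffer [10], and described the rate region in terms of Lempel–Ziv (LZ) complexities. A random-coding treatment followed in [11]. As observed in [8], the first reproduction has two competing roles: it should be compressible, and it should be useful side information for the second. The regions in [8] and [11] are unions over all admissible reproductions or joint types, and they do not show how costly this conflict can be.

In this paper, we determine that cost in the worst case over all sequences, for finite alphabets and additive metric distortion. Under the Hamming distance, the theorem of Equitz and Cover survives arbitrary memory up to an absolute constant. The constant is at most $3/2$ bits for any finite number of stages, and its best alphabet-independent value for two or three stages is exactly one bit. We then ask which other metrics behave in this way. For a fixed number of stages, we obtain a complete answer, up to constant factors, for minor-closed classes of graph metrics.

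Several ingredients come from elsewhere. The exchange of two optimal solutions for a coarser and a finer one is the uncrossing argument of submodular optimization (see, e.g., [12]). Conditionally independent copies are used as in Zhang and Yeung [13]. Our hub systems are related to two-hop labels [14], and their construction for bounded pathwidth adapts the path-removal idea of [15]. For minor-free graphs, we rely on a theorem of Bourneuf and Pilipczuk [16].

The paper is organized as follows. Section 2 defines the model and the loss. Section 3 reduces the problem to one about random blocks. Section 4 treats the Hamming distance and ultrametrics, and Section 5 treats graph metrics.

## 2. Notation Conventions and Problem Formulation

Random variables are denoted by capital letters. Logarithms are to the base 2, and $h_2$ is the binary entropy function. The source and the reproductions share an alphabet $\mathcal X$ of size $\alpha<\infty$, equipped with a metric $d$. The $i$-th letter of a vector $y$ is $y(i)$, and for vectors we set $d(x,y)=\sum_i d(x(i),y(i))$. The first $n$ letters of an infinite sequence $\boldsymbol x$ form the vector $x^n$.

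We use the model of [8], with $r$ stages. An arbitrary reproduction encoder maps $x^n$ to $y_1,\ldots,y_r\in\mathcal X^n$. These vectors are compressed by $r$ machines, each with at most $q$ states. At time $t$, machine $j$ reads $y_1(t),\ldots,y_j(t)$, emits a possibly empty binary string, and updates its state. The encoder must be *information lossless*: for every $j$ and every input length, the initial states, outputs and final states of machines $1,\ldots,j$ determine their inputs.

A tuple $(R_j,D_j)_{j=1}^r$ is *achievable* for $\boldsymbol x$ if, for every $\eta>0$, there is a $q$ with the following property. For all large $n$, there are reproductions and an information lossless $q$-state encoder such that, for every $j$,

- $d(x^n,y_j)\le n(D_j+\eta)$, and
- machines $1,\ldots,j$ together emit at most $n(R_j+\eta)$ bits.

Thus our rates are cumulative, whereas those of [8] are incremental, and we allow vanishing slack in both rates and distortions.

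Let $R(\boldsymbol x,D)$ be the least achievable rate at distortion $D$ when $r=1$. The *worst-case rate loss* $\Gamma_r(d)$ is the infimum of all $c\ge0$ such that

$$
\big(R(\boldsymbol x,D_j)+c,\ D_j\big)_{j=1}^r
$$

is achievable for every $\boldsymbol x$ and all $D_1\ge\cdots\ge D_r\ge0$. Clearly, $\Gamma_r(d)$ is nondecreasing in $r$ and is at most $\log\alpha$.

## 3. Background

The reductions in this section use standard methods. We include the proofs because we need them without any loss in the constants.

Let $X$ be a random vector in $\mathcal X^\ell$, with an arbitrary distribution. Reproductions $Y,Y_j$ also lie in $\mathcal X^\ell$, and $Y^j=(Y_1,\ldots,Y_j)$. Define the unnormalized quantities

$$
R_X(D)=\min\{I(X;Y):\ \mathbb E d(X,Y)\le D\},\qquad
F(\mu)=\min_Y\,[I(X;Y)+\mu\,\mathbb E d(X,Y)].
$$

The function $F$ is concave in the *slope* $\mu\ge0$, and $F(\mu)\le\ell\log\alpha$.

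Let $\mathcal K_r(X)$ be the set of tuples $(R_j,D_j)_{j=1}^r$ for which some $Y^r$ satisfies $I(X;Y^j)\le R_j$ and $\mathbb E d(X,Y_j)\le D_j$ for all $j$. This is Rimoldi's region for the block $X$. It is convex, and it is the sum of a compact set and the nonnegative orthant. Let $\gamma_r(X)$ be the least $c\ge0$ such that $(R_X(D_j)+c,D_j)_j\in\mathcal K_r(X)$ for all $D_1\ge\cdots\ge D_r\ge0$.

If $X^{\otimes N}$ consists of $N$ independent copies of $X$, then

$$
\mathcal K_r(X^{\otimes N})=N\mathcal K_r(X),\qquad \gamma_r(X^{\otimes N})=N\gamma_r(X). \tag{1}
$$

One inclusion follows from product channels. The other follows from convexity and the superadditivity of mutual information over independent inputs.

**Lemma 1.** *$\Gamma_r(d)=\sup\gamma_r(X)/\ell$, where the supremum is over all $\ell\ge1$ and all random vectors $X\in\mathcal X^\ell$.*

*Proof.* Let $\hat X$ have the empirical distribution of the $\lfloor n/k\rfloor$ non-overlapping $k$-blocks of $x^n$. We use two facts.

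(A) Suppose that the first $j$ machines of a $q$-state encoder emit $L_j$ bits per block on average. Then the empirical joint distribution of the source and reproduction blocks satisfies

$$
I(\hat X;Y^j)\le H(Y^j)\le L_j+2r\log q+r\log[e(1+L_j)].
$$

Indeed, $Y^j$ is determined by $2j$ states and $j$ binary strings, and a random binary string of mean length $L$ has entropy at most $L+\log[e(1+L)]$.

(B) Any channel from $\hat X$ to $Y^r$ can be realized with distortions at most $\mathbb E d(\hat X,Y_j)+o(1)$ per block, and with $L_j\le I(\hat X;Y^j)+O(\log k)$. Here $o(1)$ refers to $n\to\infty$ with $k$ fixed. The implied constant depends only on $(r,\alpha)$, and the number of states depends only on $(k,r,\alpha)$.

To prove (B), recall the conditional strong functional representation lemma [17]. Given $(X,Y,S)$, one can represent $Y$ as a function of $(X,S,\Omega)$, with $\Omega$ independent of $(X,S)$, so that

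$$
H(Y|S,\Omega)\le I(X;Y|S)+\log[I(X;Y|S)+1]+4 .
$$

Apply it successively to $Y_j$, with $S=Y^{j-1}$. This writes the channel as a mixture of deterministic maps, over which the average of $H(Y^j)$ is at most $I(\hat X;Y^j)+O(\log k)$. By Carathéodory's theorem, $2r+1$ maps suffice to preserve these averages and the distortions. The entropies of their mixture exceed the averages by at most $\log(2r+1)$.

Divide the occurrences of each source block among these maps in the prescribed proportions. Rounding changes the joint distribution by $O(1/n)$. Finally, machine $j$ buffers a block and encodes $Y_j$ by a prefix code conditioned on $Y^{j-1}$. This proves (B).

Now let $c$ be the supremum in the lemma, and fix $\boldsymbol x$, the levels $D_j$, and $\eta>0$. Apply (A) to the $r$ single-stage problems. For large $k$, and then for all large $n$,

$$
R_{\hat X}(k(D_j+2\eta))\le k[R(\boldsymbol x,D_j)+3\eta],\qquad j=1,\ldots,r.
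$$

Since $\gamma_r(\hat X)\le kc$, fact (B) gives an $r$-stage encoder with rates at most $R(\boldsymbol x,D_j)+c+4\eta$ and distortions at most $D_j+3\eta$. Hence $\Gamma_r(d)\le c$.

Conversely, fix $X\in\mathcal X^\ell$. Choose $\boldsymbol x$ so that, for every $N$, the empirical distribution of its $N\ell$-blocks converges to the law of $X^{\otimes N}$. Almost every concatenation of independent copies of $X$ has this property. Fact (B), applied to product channels, gives $R(\boldsymbol x,D/\ell)\le R_X(D)/\ell$.

If $(R_j,D_j)_j$ is achievable for $\boldsymbol x$, apply (A) with $k=N\ell$, take a limit point of the empirical joint distributions, and use (1). Letting $N\to\infty$ and then $\eta\to0$ gives $(\ell R_j,\ell D_j)_j\in\mathcal K_r(X)$. Hence $\gamma_r(X)\le\ell\,\Gamma_r(d)$. ∎

**Lemma 2.** *Suppose that for all $0<\mu_1\le\cdots\le\mu_r$ there is a $Y^r$ with*

$$
I(X;Y^j)+\mu_j\mathbb E d(X,Y_j)\le F(\mu_j)+c,\qquad j=1,\ldots,r. \tag{2}
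$$

*Then $\gamma_r(X)\le c$.*

*Proof.* Otherwise, some point $(R_X(D_j)+c,D_j)_j$ with nonincreasing $D_j$ can be strictly separated from $\mathcal K_r(X)$. The separating coefficients are nonnegative, and by compactness they can be perturbed to be positive. So there are $w_j,\nu_j>0$ such that every $Y^r$ satisfies

$$
\sum_j w_j[I(X;Y^j)+\nu_j\mathbb E d(X,Y_j)]>\sum_j w_j[R_X(D_j)+c+\nu_jD_j]. \tag{3}
$$

Let $0<\mu_1\le\cdots\le\mu_r$ be the slopes of the greatest convex minorant of the points $(\sum_{i\le j}w_i,\sum_{i\le j}w_i\nu_i)$, $0\le j\le r$. The partial sums $\sum_{i\le j}w_i(\nu_i-\mu_i)$ are nonnegative, and they vanish when $j=r$ or $\mu_j<\mu_{j+1}$.

Choose $Y^r$ as in (2). In each run of equal slopes, replace every reproduction by the first one of the run. This preserves (2), and the left side of (3) is now unchanged when each $\nu_j$ is replaced by $\mu_j$. It is therefore at most

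$$
\sum_j w_j[F(\mu_j)+c]\le\sum_j w_j[R_X(D_j)+c+\mu_jD_j].
$$

Summation by parts gives $\sum_j w_j(\nu_j-\mu_j)D_j\ge0$, which contradicts (3). ∎

## 4. The Hamming Distance and Ultrametrics

Let $d_\alpha$ be the Hamming distance on $\alpha$ letters. Our first main result is the following.

**Theorem 1.**

*(a) For every $\alpha$, $\Gamma_2(d_\alpha)\le\Gamma_3(d_\alpha)\le1$.*

*(b) For every $\alpha$ and every $r$, $\Gamma_r(d_\alpha)\le3/2$.*

*(c) $\lim_{\alpha\to\infty}\Gamma_2(d_\alpha)=\lim_{\alpha\to\infty}\Gamma_3(d_\alpha)=1$.*

A metric is an *ultrametric* if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$. Such metrics measure errors in a hierarchical classification, and the Hamming distance is the case of a single level.

**Theorem 2.** *For $r\in\{2,3\}$ and every $m\ge1$, the supremum of $\Gamma_r(d)$ over all finite ultrametrics with at most $m$ nonzero values is $\log(m+1)$.*

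**Discussion.**

1. The comparison in Theorem 1 is with the best single-stage finite-state encoder for the given sequence, at each distortion level separately. By Lemma 1, the same upper bounds hold for the block rate-distortion functions of every probabilistic source with memory.

2. The theorem is of interest for large alphabets. At distortion $D$, the additive-noise argument bounds the loss by the capacity of a channel whose input and noise are each nonzero with probability $D$. That capacity is about $D(1-D)\log\alpha$.

3. The one bit has a concrete meaning. An optimal reproduction need not tell the decoder *which* of its letters are correct. Supplying this information costs at most one bit per letter, and it makes the reproduction compatible with both coarser and finer ones. The converse exhibits sequences for which a good first layer, combined with a good second layer, is forced to reveal it.

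4. For $r\ge4$, the worst case over all alphabets lies between $1$ and $3/2$. We do not determine it.

*Proof of the upper bound in Theorem 2, and of Theorem 1(a).* Fix $X\in\mathcal X^\ell$ and slopes $\mu_1\le\mu_2\le\mu_3$, and put $\beta=\log(m+1)$. Let $V$ attain $F(\mu_2)$. Set $\rho(i)=d(X(i),V(i))$ and $Z=(V,\rho)$. Since each $\rho(i)$ takes at most $m+1$ values,

$$
I(X;Z)+\mu_2\mathbb E d(X,V)\le F(\mu_2)+\ell\beta. \tag{4}
$$

For any slope $\mu$, let $U$ attain $F(\mu)$, conditionally independently of $Z$ given $X$. Define two new reproductions.

- $U^-$ is drawn from the conditional law of $U$ given $Z$, using fresh randomness.
- $U^+(i)$ equals $U(i)$ if $d(V(i),U(i))\le\rho(i)$, and equals $V(i)$ otherwise.

Data processing gives $I(X;U^-)\le I(Z;U)$. Also, $I(X;Z,U)=I(X;Z)+I(X;U)-I(Z;U)$. Hence

$$
I(X;U^-)+I(X;Z,U)\le I(X;Z)+I(X;U). \tag{5}
$$

Write $\rho'(i)=d(X(i),U(i))$. The two longest sides of an ultrametric triangle are equal, so

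$$
\max\{\rho(i),d(V(i),U(i))\}=\max\{\rho(i),\rho'(i)\}.
$$

It follows that $d(X(i),U^+(i))=\min\{\rho(i),\rho'(i)\}$. Since $(Z,U^-)$ and $(Z,U)$ have the same law, it also follows that

$$
\mathbb E d(X(i),U^-(i))\le\mathbb E\max\{\rho(i),d(V(i),U^-(i))\}=\mathbb E\max\{\rho(i),\rho'(i)\}.
$$

Let $\nu\le\nu'$ be the numbers $\mu,\mu_2$ in increasing order. For all $a,b$, we have $\nu\max\{a,b\}+\nu'\min\{a,b\}\le\mu_2a+\mu b$. Together with (4) and (5), this gives

$$
\big[I(X;U^-)+\nu\mathbb E d(X,U^-)-F(\nu)\big]+\big[I(X;Z,U)+\nu'\mathbb E d(X,U^+)-F(\nu')\big]\le\ell\beta .
$$

Both brackets are nonnegative, since $U^+$ is a function of $(Z,U)$. Each is therefore at most $\ell\beta$.

Take $Y_1=U^-$ for $\mu=\mu_1$, take $Y_2=V$, and take $Y_3=U^+$ for $\mu=\mu_3$. Because $Y_1$ is generated from $Z$ alone, $I(X;Y^2)\le I(X;Z)$ and $I(X;Y^3)\le I(X;Z,U)$, where $U$ is the optimizer for $\mu_3$. Thus (2) holds with $c=\ell\beta$, and Lemmas 1 and 2 apply. ∎

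*Proof of Theorem 1(b).* Fix $X\in\mathcal X^\ell$, slopes $0<\mu_1\le\cdots\le\mu_r$, and an integer $N\ge\mu_r/2$. An *erasing channel* replaces some letters of its input by a symbol $*$ and leaves the others unchanged. The erased set may be random and may depend on the entire input.

We construct a Markov chain $X=Z_{N+1}\to Z_N\to\cdots\to Z_0$. Write $\delta_t$ for the expected number of symbols $*$ in $Z_t$, and put

$$
\Lambda_t(\mu)=I(X;Z_t)+\mu\delta_t.
$$

For $t=N,N-1,\ldots,0$ in turn, choose an erasing channel from $Z_{t+1}$ to $Z_t$ that minimizes $\Lambda_t(2t)$. Then $\ell\ge\delta_0\ge\cdots\ge\delta_{N+1}=0$. We claim that

$$
\Lambda_s(2s)\le F(2s)+\ell+\delta_{s+1}/2,\qquad 0\le s\le N. \tag{6}
$$

Let $U$ attain $F(2s)$, conditionally independently of the chain given $X$. Define

$$
B=\{i:U(i)=Z_{s+1}(i)\},\qquad A_t=\{i:Z_t(i)=*,\ U(i)=Z_{t+1}(i)\},\quad s<t\le N.
$$

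These sets partition the positions at which $U$ is correct. By the chain rule and the Markov property,

$$
F(2s)=I(Z_{s+1};U)+2s(\ell-\mathbb E|B|)+\sum_{t=s+1}^N\big[I(Z_{t+1};U|Z_t)-2s\,\mathbb E|A_t|\big]. \tag{7}
$$

We bound these terms by comparing our channels with other erasing channels.

First, given $Z_{s+1}$, draw a fresh copy $U'$ from the conditional law of $U$, and erase the letters that disagree with it. The output is determined by $U'$ and a subset of the $\ell$ positions. Its mutual information with $X$ is therefore at most $I(Z_{s+1};U)+\ell$. The optimality of $Z_s$ gives

$$
\Lambda_s(2s)\le I(Z_{s+1};U)+\ell+2s(\ell-\mathbb E|B|). \tag{8}
$$

Next, let $t>s$. Given $Z_{t+1}$, generate $Z_t$ as before, and independently draw $U'$ from the conditional law of $U$ given $Z_{t+1}$. Restore each letter of $Z_{t+1}$ that was erased in $Z_t$ and agrees with $U'$. This is again an erasing channel from $Z_{t+1}$.

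The triple $(Z_{t+1},Z_t,U')$ has the same law as $(Z_{t+1},Z_t,U)$. So the new output has $\delta_t-\mathbb E|A_t|$ erasures on average. It is determined by $Z_t$, $U'$ and the restored set, so its mutual information with $X$ is at most

$$
I(X;Z_t)+I(Z_{t+1};U|Z_t)+H(A_t|Z_t).
$$

The optimality of $Z_t$ now gives

$$
2t\,\mathbb E|A_t|\le I(Z_{t+1};U|Z_t)+H(A_t|Z_t).
$$

The set $A_t$ consists of positions erased in $Z_t$. Assigning to each subset $A$ of those positions a probability proportional to $4^{-(t-s)|A|}$ shows that

$$
H(A_t|Z_t)\le2(t-s)\mathbb E|A_t|+\delta_t\log(1+4^{s-t}).
$$

Consequently, the sum in (7) is at least

$$
-\delta_{s+1}\sum_{u\ge1}\log(1+4^{-u})\ \ge\ -\delta_{s+1}\frac{\log e}{3}\ \ge\ -\frac{\delta_{s+1}}2 .
$$

Together with (8), this proves (6).

For an intermediate slope $\mu=2s+2\theta$, with $0\le s<N$ and $0\le\theta\le1$, inequality (6) and the concavity of $F$ yield

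$$
\begin{aligned}
(1-\theta)\Lambda_s(\mu)+\theta\Lambda_{s+1}(\mu)
&=(1-\theta)\Lambda_s(2s)+\theta\Lambda_{s+1}(2s+2)+2\theta(1-\theta)(\delta_s-\delta_{s+1})\\
&\le F(\mu)+\ell+\frac{\delta_{s+1}}2+\frac{\delta_s-\delta_{s+1}}2\\
&\le F(\mu)+\frac{3\ell}2 .
\end{aligned}
$$

Let $t(\mu)$ be the least index in $\{0,\ldots,N\}$ that minimizes $\Lambda_t(\mu)$. It is nondecreasing in $\mu$, because $\Lambda_t-\Lambda_{t'}$ is nondecreasing whenever $t<t'$. Obtain $Y_j$ from $Z_{t(\mu_j)}$ by replacing each $*$ with a fixed letter. The Markov property gives $I(X;Y^j)\le I(X;Z_{t(\mu_j)})$. Hence (2) holds with $c=3\ell/2$, and Lemmas 1 and 2 apply. ∎

*Proof of the lower bound in Theorem 2, and of Theorem 1(c).* Fix $N\ge14$, and put $\beta=\log(m+1)$, $Q=Nm$ and $J=2Q^6$. Note that $N\beta\le Q$. Let $\mathcal A$ be any finite set of digits containing $\{0,\ldots,2^J-1\}$. On $\mathcal X=\mathcal A^m$, use the ultrametric

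$$
d(x,y)=m-\operatorname{lcp}(x,y), \tag{9}
$$

where $\operatorname{lcp}$ is the length of the longest common prefix.

*The source.* For $i=1,\ldots,N$, draw independent uniform variables

$$
V_i\in\{0,\ldots,2^Q-1\}^m,\qquad K_i\in\{0,\ldots,m\},\qquad G_i\in\{0,\ldots,2^J-1\}.
$$

The letter $X(i)$ consists of the first $K_i$ digits of $V_i$, followed by $m-K_i$ copies of $G_i$. The vector $V=(V_1,\ldots,V_N)$ has $Q^2$ bits, so it can be written as a single digit. Set $X(N+1)=(0,\ldots,0,V)$.

Take $D_2=Q/2$ and $D_1=D_2+1$. The reproduction $(V_1,\ldots,V_N,X(N+1))$ shows that $R_X(D_2)\le Q^2$. The $K_i$-digit prefixes, padded with zeros and followed by an all-zero last letter, show that $R_X(D_1)\le Q^2/2+N\beta$.

Let $c=\gamma_2(X)$. We will prove that

$$
c\ge(N-7)\beta-Nh_2(7/N)-2. \tag{10}
$$

We may assume that $c\le Q$. Then there are $Y_1,Y_2$, generated from $X$, with distortions at most $D_1,D_2$ and with

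$$
I(X;Y_1)\le Q^2/2+2Q,\qquad I(X;Y_1,Y_2)\le Q^2+c. \tag{11}
$$

*The digits $G_i$ are rarely reproduced.* By Fano's inequality, any specified digit of $Y_j$ equals $G_i$ with probability at most $(Q^2+c+1)/J\le Q^{-4}$. Put $M_{ij}=\operatorname{lcp}(Y_j(i),V_i)$. Unless $G_i$ is among the $m$ digits of $Y_j(i)$,

$$
d(X(i),Y_j(i))=m-K_i+(K_i-M_{ij})^+ .
$$

The right side never exceeds $m$, and $Nm^2Q^{-4}\le Q^{-2}$. Hence

$$
\sum_{i=1}^N\mathbb E d(X(i),Y_j(i))\ge\frac Q2+\sum_{i=1}^N\mathbb E(K_i-M_{ij})^+-Q^{-2}. \tag{12}
$$

*The second stage reveals $V$.* By (12) with $j=2$, the last letter of $Y_2$ is wrong with probability at most $Q^{-2}$. Fano's inequality gives $H(V|Y_2)\le2$.

*The first stage and $V$ reveal $K=(K_1,\ldots,K_N)$.* Write $M_i=M_{i1}$. By (12) with $j=1$, we have $\sum_i\mathbb E(K_i-M_i)^+\le2$. Given $Y_1$, one can specify $V_i$ by $M_i$ and the remaining $m-M_i$ digits. Therefore

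$$
H(V|Y_1)\le N\beta+Q^2-Q\sum_i\mathbb E M_i .
$$

With (11), this gives $\sum_i\mathbb E M_i\le Q/2+3=\sum_i\mathbb E K_i+3$. It follows that

$$
\sum_i\mathbb E|K_i-M_i|=\sum_i\mathbb E(M_i-K_i)+2\sum_i\mathbb E(K_i-M_i)^+\le7 .
$$

Each $M_i$ is a function of $(V,Y_1)$. Fano's inequality and concavity give $H(K|V,Y_1)\le Nh_2(7/N)+7\beta$.

Combining these estimates,

$$
Q^2+c\ge I(V,K;Y_1,Y_2)\ge Q^2+N\beta-2-Nh_2(7/N)-7\beta ,
$$

which is (10). By Lemma 1, $\Gamma_2(d)\ge c/(N+1)$, and the resulting bound tends to $\beta$ as $N\to\infty$. This proves Theorem 2. For $m=1$, the metric (9) is the Hamming distance on an arbitrary alphabet of at least $2^J$ letters, which proves Theorem 1(c). ∎

## 5. Graph Metrics

A connected graph $G$ *supports* the metric $d$ if $\mathcal X$ is a subset of its vertices and, for some positive edge lengths, $d$ is the shortest-path distance. Stars support the Hamming distance, paths support absolute error, cycles support the Lee distance, and trees support all ultrametrics. Complete graphs support all finite metrics.

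A class $\mathcal G$ of finite graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. Let $\Gamma_r(\mathcal G,\alpha)$ be the supremum of $\Gamma_r(d)$ over the metrics on at most $\alpha$ letters that are supported by graphs in $\mathcal G$.

**Theorem 3.** *Fix $r\ge2$ and a minor-closed class $\mathcal G$ that contains a graph with an edge. As $\alpha\to\infty$,*

$$
\Gamma_r(\mathcal G,\alpha)=
\begin{cases}
\Theta(1)&\text{if some forest is not in }\mathcal G,\\
\Theta(\log\log\alpha)&\text{if }\mathcal G\text{ contains all forests but not all graphs},\\
\Theta(\log\alpha)&\text{if }\mathcal G\text{ contains all graphs}.
\end{cases}
$$

*The implied constants depend only on $r$ and $\mathcal G$.*

**Discussion.**

1. The bounds do not depend on the edge lengths or on the number of vertices outside $\mathcal X$. Trees and planar graphs both belong to the middle case. Excluding any one fixed minor reduces the worst-case loss exponentially.

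2. In the multiple-description inner bound of [8], the mutual information between two reproductions appears as a penalty. Here it is a saving. Two good reproductions can be cheaply augmented so that they nearly share a common part. That part is itself a reproduction, so the single-stage optimum forces its entropy to be large.

3. For a class excluding a minor, our upper bounds grow linearly with $r$. Unlike Theorem 1(b), they are not uniform in the number of stages.

The common part is supplied by the following structure. Let $\psi\ge0$ be nondecreasing and concave. A *hub system with overhead $\psi$* for $d$ consists of:

- a finite set of labels, with a map $\phi$ from labels to $\mathcal X$;
- a label $a(x,y)$ for every $x,y\in\mathcal X$;
- length functions $L(\cdot|y)$ and $L(\cdot|a)$ on the labels, for every letter $y$ and every label $a$. Each takes values in $[0,\infty]$ and satisfies Kraft's inequality.

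We require two properties.

**(H1)** For all $x,y$, the label $a=a(x,y)$ satisfies

$$
L(a|y)+d(x,\phi(a))\le d(x,y)+\psi(d(x,y)).
$$

**(H2)** For all $x,y,y'$, one of the labels $a=a(x,y)$ and $a'=a(x,y')$, call it $w$, satisfies

$$
\max\{L(w|a),L(w|a')\}\le\psi(d(x,y)+d(x,y')).
$$

**Lemma 3.** *If $\mu d$ has a hub system with overhead $\psi$ for every $\mu>0$, then*

$$
\Gamma_r(d)\le(r-1)\,[4\psi(3\log\alpha)+\log3].
$$

*Proof.* Put $\psi_0=\psi(3\log\alpha)$ and $c=4\psi_0+\log3$. We may assume that $(r-1)c\le\log\alpha$. Fix $X\in\mathcal X^\ell$ and slopes $0<\mu_1\le\cdots\le\mu_r$. We construct $Y_1,Y_2,\ldots$ in order, so that

$$
\varepsilon_j:=I(X;Y^j)+\mu_j\mathbb E d(X,Y_j)-F(\mu_j)\le(j-1)c\ell .
$$

Lemmas 1 and 2 then finish the proof. Let $Y_1$ attain $F(\mu_1)$.

For the induction step, write $T=Y^j$, $U=Y_j$, $\mu=\mu_j$ and $\lambda=\mu_{j+1}$. Let $V$ attain $F(\lambda)$, conditionally independently of $T$ given $X$. Using the hub system of $\mu d$, set

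$$
A(i)=a(X(i),U(i)),\qquad B(i)=a(X(i),V(i)).
$$

Let $W(i)\in\{A(i),B(i)\}$ be the label given by (H2). Let $Y_{j+1}(i)$ be a letter nearest to $X(i)$ among $\phi(A(i))$, $\phi(B(i))$ and $V(i)$. With $\phi$ applied letterwise,

$$
\mu d(X,\phi(W))+\lambda d(X,Y_{j+1})\le\mu d(X,\phi(A))+\mu d(X,\phi(B))+(\lambda-\mu)d(X,V). \tag{13}
$$

The pairs $(T,A)$ and $(V,B)$ are conditionally independent given $X$. Together with one ternary choice per letter, they determine $Y^{j+1}$. Hence

$$
\begin{aligned}
I(X;Y^{j+1})&\le I(X;T,A)+I(X;V,B)-I(T,A;V,B)+\ell\log3\\
&\le I(X;T)+I(X;V)+H(A|U)+H(B|V)-I(A;B)+\ell\log3 .
\end{aligned} \tag{14}
$$

We have $\mu\,\mathbb E[d(X,U)+d(X,V)]\le F(\mu)+\varepsilon_j+F(\lambda)\le3\ell\log\alpha$. Therefore (H1), with the inequalities of Kraft and Jensen, gives

$$
\begin{aligned}
H(A|U)&\le\mu\,\mathbb E[d(X,U)-d(X,\phi(A))]+\ell\psi_0,\\
H(B|V)&\le\mu\,\mathbb E[d(X,V)-d(X,\phi(B))]+\ell\psi_0 .
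\end{aligned} \tag{15}
$$

In the same way, (H2) bounds each of $H(W|A)$ and $H(W|B)$ by $\ell\psi_0$. Since $\phi(W)$ is a candidate in the definition of $F(\mu)$,

$$
I(A;B)\ge H(W)-H(W|A)-H(W|B)\ge F(\mu)-\mu\,\mathbb E d(X,\phi(W))-2\ell\psi_0 . \tag{16}
$$

Substituting (15) and (16) into (14), and using (13), we obtain

$$
I(X;Y^{j+1})+\lambda\mathbb E d(X,Y_{j+1})\le\varepsilon_j+F(\lambda)+c\ell .
$$

This completes the induction. ∎

A graph has *pathwidth less than $p$* if there are sets $\mathcal B_1,\ldots,\mathcal B_N$ of at most $p$ vertices each, called bags, with two properties. Every edge lies in a bag, and for every vertex $v$, the set $\mathcal I(v)=\{t:v\in\mathcal B_t\}$ is a nonempty interval. It follows that the bags met by any path form an interval.

**Lemma 4.** *A metric supported by a graph of pathwidth less than $p$ has a hub system with constant overhead $\psi=\log[6p(2p+1)]$.*

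*Proof.* For each vertex $v$, let $\pi(v)\in\mathcal X$ be a nearest letter, at distance $\tau(v)$. Define the *cost* of a walk from $u$ to $v$ as its length plus $\tau(u)-\tau(v)$. Costs are additive under concatenation, and they are nonnegative by the triangle inequality. A walk of cost $b$ from $u$ to a letter $x$ certifies that $d(\pi(u),x)\le b$. Between two letters, cost equals length.

*The clusters.* Add empty bags $\mathcal B_0$ and $\mathcal B_{N+1}$. We build a rooted tree of nonempty vertex sets, called clusters. Its root is the whole vertex set.

Given a cluster $\mathcal C$, call an oriented path *cheap* if it lies in $\mathcal C$ and has cost at most 1. Put $t_0=0$. Let $t_{s+1}$ be the least $t>t_s$ such that no cheap path meets both $\mathcal B_{t_s}$ and $\mathcal B_t$. Continue until $N+1$ is reached. We call the bags $\mathcal B_{t_s}$ the *cuts* of $\mathcal C$.

If $t_{s+1}>t_s+1$, choose a cheap path $\Pi_s$ that meets $\mathcal B_{t_s}$ and $\mathcal B_{t_{s+1}-1}$, and set

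$$
\mathcal C_s=\{v\in\mathcal C\setminus\Pi_s:\ \mathcal I(v)\subset(t_s,t_{s+1})\}.
$$

The nonempty sets $\mathcal C_s$ are the children of $\mathcal C$, and they are disjoint. The path $\Pi_s$ meets every bag strictly between the two cuts. So the largest number of cluster vertices in one bag decreases from parent to child. Every vertex therefore belongs to at most $p$ clusters.

For $v\in\mathcal C$, let $\sigma(v)$ be the index $s$ with $t_s\le\min\mathcal I(v)<t_{s+1}$. The *hubs* of $(\mathcal C,s)$ are the vertices of $\mathcal B_{t_s}\cup\mathcal B_{t_{s+1}}$, together with the first vertex of $\Pi_s$ when this path is defined. There are at most $2p+1$ of them. A label is a triple $(\mathcal C,s,h)$, where $h$ is such a hub, and $\phi(\mathcal C,s,h)=\pi(h)$.

*A path in $\mathcal C$ that meets $K$ cuts has cost at least $K-1$.* A single vertex is a cheap path, so no vertex of $\mathcal C$ lies in two consecutive cuts. By the interval property, each lies in at most one cut. Successive visits of a path to cuts are therefore visits to the same cut or to consecutive cuts. Every change of cut costs more than 1, and at least $K-1$ changes occur.

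*Property (H1).* Fix a shortest path $P$ from $y$ to $x$. Let $\mathcal C$ be the deepest cluster that contains it, and put $s=\sigma(x)$ and $K=|\sigma(y)-s|$. We find a hub $h$ of $(\mathcal C,s)$ with

$$
d(\pi(h),x)\le d(x,y)+1-K. \tag{17}
$$

If $P$ meets no cut, it lies strictly between two consecutive cuts, and $K=0$. Since $P$ is not contained in $\mathcal C_s$, it meets $\Pi_s$. Let $h$ be the first vertex of $\Pi_s$. Following $\Pi_s$ to a common vertex, and then $P$ to $x$, proves (17).

If $P$ meets a cut, then by the interval property it contains a vertex $h\in\mathcal B_{t_s}\cup\mathcal B_{t_{s+1}}$. The part of $P$ from $y$ to $h$ meets at least $K$ cuts, so its cost is at least $K-1$. The remaining part proves (17).

Set $a(x,y)=(\mathcal C,s,h)$. To each label whose cluster contains $y$, assign the length

$$
L(\mathcal C,s,h\,|\,y)=|\sigma(y)-s|+\log[3p(2p+1)],
$$

with $\sigma$ computed in $\mathcal C$. Give the other labels infinite length. Kraft's inequality holds because $\sum_{u\in\mathbb Z}2^{-|u|}=3$, and (17) gives (H1).

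*Property (H2).* Say that $(\mathcal C,s,h)$ *precedes* $(\mathcal C',s',h')$ if $(\mathcal C,s)=(\mathcal C',s')$ or $\mathcal C'\subseteq\mathcal C_s$. Each label has at most $p(2p+1)$ predecessors, including itself. Given the label, assign each predecessor the length $\log[p(2p+1)]$, and all other labels infinite length.

The clusters containing $x$ form a chain, and a child $\mathcal C_s$ can contain $x$ only if $s=\sigma(x)$. Thus one of $a(x,y)$ and $a(x,y')$ precedes the other, and this one satisfies (H2). ∎

**Lemma 5.** *Suppose that $d$ is supported by a graph that has no complete graph on $\kappa$ vertices as a minor. Then $d$ has a hub system with overhead $\psi(t)=(\kappa+2)\log(t+2)+C_\kappa$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* We use [16, Theorem 1.7], with diameter parameter 1. It provides a totally ordered partition of the vertices into parts of diameter at most 1, with the following property. Let $\Delta(a,b)$ be the least length of a path from part $a$ to part $b$ that meets no part smaller than $b$, or infinity if there is none. Then, for every part $a$ and every $t\ge0$,

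$$
|\{b:\Delta(a,b)\le t\}|\le C(t+2)^\kappa ,
$$

where $C$ depends only on $\kappa$.

Take the parts as labels. Summing over unit intervals of $\Delta$ shows that the lengths

$$
L(b|a)=(\kappa+2)\log[\Delta(a,b)+2]+C'
$$

satisfy Kraft's inequality, for a suitable $C'\ge0$ depending only on $\kappa$. For a letter $y$, use the length function of the part that contains it. Let $\phi(a)$ be a letter nearest to the part $a$. Let $a(x,y)$ be the smallest part met by a fixed shortest path from $y$ to $x$.

If $u$ is a vertex of this path in $a=a(x,y)$, then

$$
d(x,\phi(a))\le\operatorname{dist}(x,u)+1+\operatorname{dist}(u,y)=d(x,y)+1 .
$$

The same path shows that $\Delta$ from the part of $y$ to $a$ is at most $d(x,y)$. This gives (H1), with $C_\kappa=C'+1$.

For (H2), suppose that $a=a(x,y)$ is no larger than $a'=a(x,y')$. Walk from $a'$ to $x$ along the second path, and then from $x$ to $a$ along the first. This walk meets no part smaller than $a$. Hence $\Delta(a',a)\le d(x,y)+d(x,y')$. Since $\Delta(a,a)=0$, we may take $w=a$. ∎

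*Proof of Theorem 3.* Scaling a metric does not change the graphs that support it, so Lemmas 4 and 5 apply to every $\mu d$.

If $\mathcal G$ excludes a forest, its graphs have bounded pathwidth, by a theorem of Robertson and Seymour [18]. Lemmas 3 and 4 then give $\Gamma_r(\mathcal G,\alpha)=O(1)$. If $\mathcal G$ excludes any graph, it excludes a complete graph, and Lemmas 3 and 5 give $O(\log\log\alpha)$. The bound $\log\alpha$ always holds.

For the lower bounds, it suffices to take $r=2$. Equitz and Cover [2], using an example due to Gerrish, showed that the source on $\{1,2,3\}$ with probabilities $((1-p)/2,\,p,\,(1-p)/2)$ is not successively refinable under absolute error when $p>0$ is small. Since $\mathcal K_2$ is closed, such a source has $\gamma_2=c_0>0$.

Identify its letters with the blocks $00$, $01$ and $11$, so that absolute error becomes the Hamming distance. The additional reproduction $10$ does not change $\mathcal K_2$, because replacing it by $01$ increases neither distortion nor mutual information. Lemma 1 gives $\Gamma_2(d_2)\ge c_0/2$. A single edge supports $d_2$, which settles the first case.

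Now regard $N$ independent copies of this block as one letter of $\{0,1\}^{2N}$, with the distance that counts differing bits. The alphabet has $4^N$ letters, and by (1) and Lemma 1 the loss is at least $Nc_0$. This settles the third case.

Finally, the metric (9) is supported by a tree of depth $m$ whose edges have length $1/2$. In that construction, take $N=14$ and $|\mathcal A|=2^J$. The alphabet size $\alpha_m$ then satisfies

$$
\log\log\alpha_m=\log[2m(14m)^6]\le7\log m+24,
$$

while (10) and Lemma 1 give

$$
\Gamma_2(d)\ge\frac{7\log(m+1)-16}{15}.
$$

Choosing the largest $m$ with $\alpha_m\le\alpha$ yields $\Gamma_2(\mathcal G,\alpha)\ge\frac1{15}\log\log\alpha-O(1)$ whenever $\mathcal G$ contains all forests. This settles the second case and completes the proof. ∎
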